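# Undecidability of local minimality on non-Archimedean fields

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study optimization over the Levi-Civita field and the field of real Laurent series, for functions that are polynomials in the variable and in its images under iterates of the substitution $d\mapsto d^b$. For $b\ge3$ these functions satisfy the smoothness hypotheses of the second order optimality conditions of Shamseddine and Zeidan. We show that no algorithm closes the gap between the necessary and the sufficient conditions in this class, even in one variable. Local minimality is $\Pi^0_1$-complete for integer coefficients and 22 iterates, and $\Sigma^0_2$-complete for coefficients in $\mathbb Z[d]$ and 25 iterates. We construct a function in the class that has no local minimum at $0$ but acquires one when any positive even power of the variable is added. In contrast, every strict local minimizer of a constrained problem with data in the class satisfies a growth condition of finite order.

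## 1. INTRODUCTION

This paper asks how far the optimality conditions of Shamseddine and Zeidan [19] can be improved. We begin with the notation.

The letter $\mathcal N$ stands for either the Laurent series field $\mathbb R((d))$ or the Levi-Civita field. Its elements are the series $x=\sum_{q\in H}x[q]d^q$ with real coefficients that have only finitely many nonzero terms below any given exponent. Here $H=\mathbb Z$ in the first case and $H=\mathbb Q$ in the second. We put $x[q]=0$ for $q\notin H$.

The least exponent occurring in $x$ is $\lambda(x)$, with $\lambda(0)=\infty$, and the sign of $x$ is the sign of its leading coefficient. We call $x$ infinitely small if $\lambda(x)>0$, and we write $\mathcal O=\{x:\lambda(x)\ge0\}$. For a vector, $\lambda$ is the least valuation of a component and $\|\cdot\|$ is the largest absolute value of a component. The order and the valuation define the same topology, in which $\mathcal N$ is complete.

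**Definition 1.1.** Fix an integer $b\ge2$, and define $\sigma:\mathcal N\to\mathcal N$ by
$$\sigma x=\sum_q x[q]\,d^{bq}.$$
On vectors, $\sigma$ acts componentwise. A *$\sigma$-polynomial of order at most $k$* on $\mathcal N^n$ is a function
$$f_P(x)=P(x,\sigma x,\dots,\sigma^kx),$$
where $P$ is a polynomial over $\mathcal N$.

The map $\sigma$ is an order preserving field endomorphism that fixes $\mathbb R$, and $\lambda(\sigma x)=b\lambda(x)$.

**Example 1.2.** For $b=3$, the function $\sigma x-x^4$ is Example 1.3 of [19]. It is used there to show that conventional derivatives of higher order do not detect extrema. It is nevertheless smooth enough for the second order theory of that paper. We will see in Section 2 that the same is true of every $\sigma$-polynomial when $b\ge3$.

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad h_i(x)=0,\quad g_j(x)\le0, \tag{1.1}$$
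with finitely many constraints. Theorem 4.2 of [19] gives necessary conditions at a regular point, that is, a point where the gradients of the active constraints are independent. Theorem 4.3 of [19] gives sufficient conditions. The degenerate case is left undecided. One-dimensional problems are treated in [18], and later forms of the underlying calculus are described in [17].

Over $\mathbb R$, higher Taylor polynomials often settle the degenerate case; see [12] for a recent result. For real polynomial data with rational coefficients, testing local minimality is NP-hard [10] but decidable [21]. One might therefore hope to complete the conditions of [19] by further computable tests, at least for data given by simple formulas.

We show that this is impossible for $\sigma$-polynomials in one variable, and we determine the exact degree of undecidability for coefficients in $\mathbb Z$ and in $\mathbb Z[d]$ (Theorems 4.3 and 4.6). Example 4.8 has no local minimum at $0$, although its negative values are flat to infinite order there. In the positive direction, Theorem 5.3 shows that strict local minimality in (1.1), with $\sigma$-polynomial data, is equivalent to a growth condition of finite order.

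The closest earlier argument is due to Pheidas [13]. In characteristic $p$ he detects the relation $m=p^sn$ by the solvability of $a^p-a=t^{-m}-t^{-n}$. Kartas [9] uses a version that tolerates small errors. We borrow this device, with $\sigma$ in place of the Frobenius map. A second equation of the same kind then produces the exponent $s$ as an element of the field, which makes the argument work for $H=\mathbb Q$ as well.

The idea of passing to one variable along a curve that approaches all relevant points is Richardson's [15]. He used the real sine function, whereas our curve comes from a perturbed system of difference equations. Other undecidability results concern power series solutions of differential equations [3] and difference equations in sequences [14].

On the decidable side, there are algorithms for linear equations in $\sigma$, known as linear Mahler equations [6]. There are also transfer and decidability theorems for valued fields with a contracting endomorphism [4,5,11]. These concern residue fields in which linear difference equations are solvable, while here $\sigma y-y=1$ has no solution.

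## 2. SMOOTHNESS OF $\sigma$-POLYNOMIALS

In this section we check that our functions fall within the scope of [19], and we prove a perturbation lemma. We use the fact that $\lambda(a)\ge\lambda(c)$ implies $|a|\le d^{-1}|c|$. The estimate for divided differences below is of a standard kind; compare [16, Theorem 29.12].

**Proposition 2.1.** *Let $f=f_P$ be a $\sigma$-polynomial.*

(i) *The function $f$ is Lipschitz on $\mathcal O^n$. Its partial derivatives are the $\sigma$-polynomials obtained by differentiating $P$ in its first $n$ variables. For $q\le b-1$, its Taylor polynomial of degree $q$ at $x$ approximates $f(y)$ within $C\|y-x\|^{q+1}$, with one constant $C\in\mathcal N$ for all $x,y\in\mathcal O^n$.*

(ii) *If $n=1$, the divided differences of $f$ of order at most $b$ are bounded on $\mathcal O$.*

**Proof.** For $x,y\in\mathcal O^n$ and $i\ge1$ we have $\lambda(\sigma^iy-\sigma^ix)\ge b\lambda(y-x)$. Hence
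$$|f(y)-P(y,\sigma x,\dots,\sigma^kx)|\le C\|y-x\|^b.$$
The subtracted term is a polynomial in $y$ whose coefficients are bounded uniformly in $x$. This gives (i).

For (ii), let $x_0,\dots,x_j\in\mathcal O$ be distinct, with $1\le j\le b$, and put $\gamma=\min_{i\ne l}\lambda(x_i-x_l)$. We claim that the divided difference $\sigma[x_0,\dots,x_j]$ has valuation at least $(b-j)\gamma$. This is clear for $j=1$. For $j>1$, order the points so that $\lambda(x_j-x_0)=\gamma$. By induction, both terms in the numerator of
$$\sigma[x_0,\dots,x_j]=\frac{\sigma[x_1,\dots,x_j]-\sigma[x_0,\dots,x_{j-1}]}{x_j-x_0}$$
have valuation at least $(b-j+1)\gamma$, and the claim follows. The same argument applies to each $\sigma^i$ with $i\ge1$. The Leibniz rule for divided differences now gives (ii). □

By (ii), the divided differences of order at most $b-1$ are Lipschitz and extend to repeated nodes. Thus $f$ is $(b-1)$-times derivate differentiable in the sense of [19, Definition 2.5], with uniform constants. For $b\ge3$, part (i) supplies both the $C^2$ hypothesis of [19] and the second order Taylor estimate used there. Any finite degree of smoothness is obtained by increasing $b$.

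**Lemma 2.2.** *Let $\Psi:\mathcal N^n\times\mathcal N\to\mathcal N^n$ be polynomial. Suppose that $\sigma z^*=\Psi(z^*,0)$ and that $J=\partial_z\Psi(z^*,0)$ is invertible. Then for all $\tau$ near $0$ there is a solution $z(\tau)$ of $\sigma z=\Psi(z,\tau)$, and $z(\tau)\to z^*$ as $\tau\to0$.*

**Proof.** Write $\Psi(z^*+h,\tau)=\sigma z^*+Jh+R(h,\tau)$. Each monomial of $R$ is divisible by $\tau$ or has degree at least two in $h$. We need a fixed point of
$$T(h)=J^{-1}\big(\sigma h-R(h,\tau)\big).$$
Let $\tau\ne0$ be infinitely small and put $\rho=\lambda(\tau)/2$. There is a real $c\ge0$, independent of $\tau$, such that on the ball $\lambda(h)\ge\rho$ we have
$$\lambda(T(h))\ge2\rho-c,\qquad \lambda(T(h)-T(h'))\ge\lambda(h-h')+\rho-c.$$
For $\rho>c$, the map $T$ is a contraction of this complete ball. Its fixed point tends to $0$ with $\tau$. □

## 3. ENCODING INTEGERS IN ONE VARIABLE

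Fix $r\ge1$, put $\ell=2r+3$, and let $p_j=1+(j-1)b$ for $1\le j\le r$. We name the components of $z\in\mathcal N^\ell$ as
$$z=(m_0,m_1,\dots,m_r,e_1,\dots,e_r,u,w),$$
and consider the system
$$
\begin{aligned}
\sigma m_j&=m_j^b &&(0\le j\le r),\\
\sigma e_j&=e_j &&(1\le j\le r),\\
\sigma u&=u+\sum_{j=1}^r j\,(m_j-m_0^{p_j}),\\
\sigma w&=w+u-\sum_{j=1}^r j\,e_jm_0^{p_j}.
\end{aligned}\tag{3.1}
$$
We abbreviate it as $\sigma z=\Phi(z)$. The polynomial $\Phi_i$ has integer coefficients and depends only on $z_1,\dots,z_i$.

**Lemma 3.1.** *For all positive integers $s_1,\dots,s_r$, the system (3.1) has a solution $z^*(s)$ with*
$$m_0=d^{-1},\qquad m_j=d^{-p_jb^{s_j}},\qquad e_j=s_j\qquad(1\le j\le r).$$
*The Jacobian matrix of $\Phi$ at $z^*(s)$ is invertible.*

**Proof.** Put $\kappa_j=d^{-p_j}$ and
$$u=\sum_{j=1}^r j\sum_{0\le i<s_j}\sigma^i\kappa_j,\qquad
w=\sum_{j=1}^r j\sum_{0\le l<i<s_j}\sigma^l\kappa_j.$$
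Telescoping gives $\sigma u-u=\sum_jj(\sigma^{s_j}\kappa_j-\kappa_j)$ and $\sigma w-w=u-\sum_jjs_j\kappa_j$, as required. The Jacobian matrix is triangular, with diagonal entries $bm_j^{b-1}$ and $1$. □

The converse holds even for approximate solutions. This is what will allow us to replace equations by a strict inequality.

**Lemma 3.2.** *Let $z\in\mathcal N^\ell$ and a real number $\rho\ge0$ satisfy*
$$\lambda(z)\ge-\rho,\qquad \lambda(\sigma z-\Phi(z))>\rho,$$
$$|m_0|>2,\qquad |m_j|>2|m_0|^{p_j}\quad(1\le j\le r).$$
*Then $\lambda(m_0)<0$, and there are positive integers $s_1,\dots,s_r$ such that*
$$\lambda(m_j)=p_jb^{s_j}\lambda(m_0),\qquad \lambda(e_j-s_j)>0\qquad(1\le j\le r).$$

**Proof.** We first replace the $m_j$ by monomials. For $0\le j\le r$, write $m_j=cd^q(1+\varepsilon)$ with $c$ real and $\lambda(\varepsilon)>0$. Since $|m_j|>2$, we have $q\le0$. The number
$$\sigma m_j-m_j^b=d^{bq}\big(c(1+\sigma\varepsilon)-c^b(1+\varepsilon)^b\big)$$
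is infinitely small, so $c^b=c$. Thus $c=\pm1$, and $|m_j|>2$ forces $q<0$. The expression in the large parentheses now has valuation $\lambda(\varepsilon)$, whence $\lambda(\varepsilon)>\rho$.

Let $\mu_j=cd^q$ be the leading term of $m_j$, and put $\kappa_j=\mu_0^{p_j}$ for $j\ge1$. Since $-\rho\le\lambda(\mu_j)\le\lambda(\kappa_j)$, both $m_j-\mu_j$ and $m_0^{p_j}-\kappa_j$ lie in $\mathcal O$.

Next we replace the $e_j$ by real numbers. For $a\in\mathcal N$,
$$\lambda(\sigma a-a)=\begin{cases}b\lambda(a)&\text{if }\lambda(a)<0,\\ \lambda(a)&\text{if }\lambda(a)>0.\end{cases}\tag{3.2}$$
Hence $e_j=\bar e_j+\eta_j$ with $\bar e_j\in\mathbb R$ and $\lambda(\eta_j)>\rho$. The hypotheses on $u$ and $w$ now give the following congruences modulo the additive group $\mathcal O$:
$$\sigma u-u\equiv\sum_jj(\mu_j-\kappa_j),\qquad \sigma w-w\equiv u-\sum_jj\bar e_j\kappa_j. \tag{3.3}$$

The sets $\Omega_j=\{b^i\lambda(\kappa_j):i\in\mathbb Z\}$ consist of negative numbers. They are pairwise disjoint, because the $p_j$ are distinct and not divisible by $b$. Define
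$$L_j(a)=\sum_{q\in\Omega_j}a[q].$$
This sum is finite, since $a$ has only finitely many terms with negative exponent. The map $L_j$ is $\mathbb R$-linear, vanishes on $\mathcal O$, and satisfies $L_j(\sigma a)=L_j(a)$. Applying it to the first congruence in (3.3) gives
$$\sum_{i=1}^r i\,L_j(\mu_i)=j\,L_j(\kappa_j)=\pm j. \tag{3.4}$$

So for each $j$ there is an index $i\ge1$ with $\lambda(\mu_i)\in\Omega_j$. There are $r$ indices and $r$ disjoint sets, so this index is unique. By (3.4) it equals $j$, and $\mu_j$ has the sign of $\kappa_j$. Thus $\lambda(\mu_j)=b^{s_j}\lambda(\kappa_j)$ for some $s_j\in\mathbb Z$. The inequality $|m_j|>2|m_0|^{p_j}$ forces $s_j\ge1$, and therefore $\mu_j=\sigma^{s_j}\kappa_j$.

Finally, put $u^*=\sum_jj\sum_{0\le i<s_j}\sigma^i\kappa_j$. Then $\sigma(u-u^*)-(u-u^*)\in\mathcal O$, so $u-u^*\in\mathcal O$ by (3.2). Hence $L_j(u)=js_jL_j(\kappa_j)$. Applying $L_j$ to the second congruence in (3.3) yields $\bar e_j=s_j$. □

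We now express all the unknowns through one variable. For $t\ne0$, define
$$Z_1(t)=\frac{\sigma t-t^b}{t^{b+1}},\qquad
Z_{i+1}(t)=\frac{\sigma(Z_i(t))-\Phi_i(Z_1(t),\dots,Z_i(t))}{t}\quad(1\le i\le\ell). \tag{3.5}$$
By induction, $Z_i$ is a Laurent polynomial in $t,\sigma t,\dots,\sigma^it$ with integer coefficients.

**Lemma 3.3.** *For every tuple $s$ of $r$ positive integers there are nonzero $t_\nu\to0$ such that*
$$(Z_1(t_\nu),\dots,Z_{\ell+1}(t_\nu))\longrightarrow(z^*(s),0).$$

**Proof.** With the convention $z_{\ell+1}=0$, consider the system
$$\sigma y=y^b(1+\tau yz_1),\qquad \sigma z_i=\Phi_i(z)+\tau yz_{i+1}\quad(1\le i\le\ell).$$
At $\tau=0$ it has the solution $(1,z^*(s))$. The Jacobian matrix of the right side there is block diagonal, with invertible blocks $b$ and $\Phi'(z^*(s))$. By Lemma 2.2, for $\tau=d^\nu$ and large integers $\nu$ there are solutions $(y,z)$ tending to $(1,z^*(s))$.

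Put $t_\nu=d^\nu y$. Since $\sigma(d^\nu)=(d^\nu)^b$, we have
$$\sigma t_\nu=t_\nu^b(1+t_\nu z_1),\qquad \sigma z_i=\Phi_i(z)+t_\nu z_{i+1}.$$
Comparison with (3.5) gives $Z_i(t_\nu)=z_i$ for $1\le i\le\ell+1$. □

From now on $m_j$ and $e_j$ denote the corresponding components of $(Z_1(t),\dots,Z_\ell(t))$. Given $Q\in\mathbb Z[Y_1,\dots,Y_r]$, put $M(t)=m_0m_1\cdots m_r$ and
$$S(t)=t^2\Big(\sum_{i=1}^{\ell+1}Z_i(t)^2\Big)^3+\frac4{m_0^2}+\sum_{j=1}^r\frac{4m_0^{2p_j}}{m_j^2}+4Q(e_1,\dots,e_r)^2. \tag{3.6}$$
The product $M^2S$ is always read with the denominators $m_j^2$ cancelled. It is then defined and nonnegative for every $t\ne0$. By a *positive zero* of $Q$ we mean a zero in positive integers.

**Lemma 3.4.** (i) *Suppose that $t\ne0$ is infinitely small, $M(t)\ne0$ and $S(t)<1$. Then $\lambda(Z_i(t))\ge-\lambda(t)/3$ for all $i$. Moreover, $q=-\lambda(m_0)$ is positive, and $Q$ has a positive zero $s$ with $\lambda(m_j)=-p_jb^{s_j}q$ for $1\le j\le r$.*

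(ii) *If $s$ is a positive zero of $Q$ and $t_\nu$ is as in Lemma 3.3, then $S(t_\nu)$ is infinitely small and $\lambda(M(t_\nu))<0$ for all large $\nu$.*

**Proof.** (i) Each summand of (3.6) is less than $1$. Put $\rho=\lambda(t)/3$. The first summand gives $\lambda(Z_i)\ge-\rho$ for $i\le\ell+1$. By (3.5), the vector $z=(Z_1,\dots,Z_\ell)$ then satisfies
$$\lambda(\sigma z_i-\Phi_i(z))=\lambda(tZ_{i+1})\ge2\rho>\rho.$$
The summands containing the $m_j$ supply the remaining hypotheses of Lemma 3.2. Let $s$ be the tuple given by that lemma. Then $Q(e)-Q(s)$ is infinitely small, while $|Q(e)|<1/2$. So the integer $Q(s)$ is zero.

(ii) The values $S(t_\nu)$ tend to $4d^2+4\sum_jd^{2p_j(b^{s_j}-1)}$, and $M(t_\nu)$ tends to a negative power of $d$. □

## 4. LIMITS OF OPTIMALITY CONDITIONS

A set of finite objects is $\Pi^0_1$ if its complement is recursively enumerable. It is $\Sigma^0_2$ if it is a projection of a $\Pi^0_1$ set. Completeness refers to computable many-one reductions.

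We use three known results.

- The first order theory of the ordered field $\mathbb R$ is decidable [21].
- If $W_1,W_2,\dots$ is a standard list of the recursively enumerable sets of positive integers, then $\{a:W_a\text{ is finite}\}$ is $\Sigma^0_2$-complete [20].
- For every recursively enumerable set $E$ of positive integers, there is an integer polynomial $U_E$ such that $a\in E$ exactly when $U_E(a,Y_1,\dots,Y_9)$ has a positive zero. This is Matiyasevich's nine unknowns theorem, proved in [8].

Unless stated otherwise, the functions in this section have one variable. We start with the upper bounds.

**Lemma 4.1.** *For $P\in\mathbb Z[d][X_0,\dots,X_k]$ and an integer $\nu\ge0$, let $\mathcal C(P,\nu)$ be the statement that $f_P(x)\ge f_P(0)$ whenever $\lambda(x)>\nu$. The set of pairs $(P,\nu)$ for which it holds is $\Pi^0_1$.*

**Proof.** If the statement fails, then by continuity it fails at a finite sum $x=\sum c_id^{q_i}$ with $q_i\in H$, $q_i>\nu$ and $c_i\in\mathbb R$. For fixed exponents, $f_P(x)-f_P(0)$ is a finite sum of powers of $d$. Its coefficients are computable integer polynomials in the $c_i$. Whether some real $c_i$ make the first nonzero coefficient negative is decidable by [21]. It remains to enumerate the finite lists of exponents. □

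**Corollary 4.2.** *The property that $0$ is a local minimizer of $f_P$ is $\Sigma^0_2$ for coefficients in $\mathbb Z[d]$, and $\Pi^0_1$ for coefficients in $\mathbb Z$.*

**Proof.** Local minimality means that $\mathcal C(P,\nu)$ holds for some $\nu$. For integer coefficients we have $f_P(\sigma x)=\sigma(f_P(x))$. So if $f_P(x)<f_P(0)$ at one infinitely small $x$, the same holds along the null sequence $\sigma^ix$. In this case local minimality is equivalent to $\mathcal C(P,0)$. □

For an ordinary polynomial in one variable, the lowest nonconstant term decides local minimality at $0$. The next theorem shows that no algorithm can take the place of this rule for $\sigma$-polynomials. We write $D_k(x)=\prod_{i=0}^k\sigma^ix$.

**Theorem 4.3.** *For each $k\ge22$, the set of $P\in\mathbb Z[X_0,\dots,X_k]$ such that $0$ is a local minimizer of $f_P$ is $\Pi^0_1$-complete. The problem remains $\Pi^0_1$-hard when restricted to functions with $f_P(0)=f_P'(0)=f_P''(0)=0$ for which $0$ is either a strict local minimizer or not a local minimizer.*

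**Proof.** Given $Q\in\mathbb Z[Y_1,\dots,Y_r]$, put
$$f(x)=D_{\ell+1}(x)^{2A}\big(1+M(x)^2S(x)-M(x)^2\big).$$
We can compute an integer $A$ for which this expression is $f_P$, with $P\in\mathbb Z[X_0,\dots,X_{\ell+1}]$ divisible by $X_0^3$. In particular $f(0)=f'(0)=f''(0)=0$.

Suppose that $Q$ has no positive zero, and let $x\ne0$ be infinitely small. Then $M^2S-M^2\ge0$ at $x$. This is clear if $M(x)=0$, and otherwise it follows from Lemma 3.4(i). Hence $f(x)\ge D_{\ell+1}(x)^{2A}>0$, and $0$ is a strict local minimizer.

If $Q$ has a positive zero, then $f(t_\nu)<0$ for large $\nu$ by Lemma 3.4(ii). So $0$ is not a local minimizer.

Now take $Q=U_E(a,\cdot)$, where $E$ is a complete recursively enumerable set. Then $r=9$ and $\ell+1=22$, and we have reduced the complement of $E$ to our problem. Corollary 4.2 gives the upper bound. □

In the setting of [19], the whole difficulty can be placed in one fixed regular system of constraints.

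**Corollary 4.4.** *Every point of the curve*
$$\{(x_0,\dots,x_{22})\in\mathcal N^{23}:x_i-\sigma x_{i-1}=0\text{ for }1\le i\le22\}$$
*is regular. No algorithm decides whether an ordinary polynomial with integer coefficients has a local minimum on this curve at the origin.*

**Proof.** The gradients of the constraints are distinct coordinate vectors. The map $x\mapsto(x,\sigma x,\dots,\sigma^{22}x)$ is a homeomorphism from $\mathcal N$ onto the curve, so Theorem 4.3 applies. □

When $d$ is allowed as a coefficient, we can also control how close to $0$ the negative values occur. For $x\ne0$, put $t=\sigma x/x^b-1$. With $m_j$, $M$ and $S$ evaluated at $t$, define
$$\widetilde S=S+\frac{t^2}{d^2}+d^4m_0^2+\frac1{x^2m_1^2}$$
and
$$\widetilde f_Q(x)=d^2\,D_{\ell+2}(x)^{2B}\,D_{\ell+1}(t)^{2A}\,\big(M^2\widetilde S-M^2\big). \tag{4.1}$$
As before, the denominators $m_j^2$ are cancelled in $M^2\widetilde S$.

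Choose $A\ge r+1$ so that the product of the last two factors in (4.1) is a polynomial in $t,\dots,\sigma^{\ell+1}t$, $x^{-1}$ and $d^{\pm1}$ that is divisible by $t$. Then substitute $\sigma^it=\sigma^{i+1}x/(\sigma^ix)^b-1$. Choose $B$ so that (4.1) becomes $f_P$, with $P\in\mathbb Z[d][X_0,\dots,X_{\ell+2}]$ divisible by $X_0^3$. Both choices are computable. Thus $\widetilde f_Q$ is a $\sigma$-polynomial of order at most $2r+5$, and it vanishes when $x=0$ or $t=0$.

**Lemma 4.5.** (i) *If $x$ is infinitely small and $\widetilde f_Q(x)<0$, then there are a positive zero $s$ of $Q$ and a rational $q\in(0,2]$ such that*
$$\lambda(x)\le qb^{s_1},\qquad \lambda(\widetilde f_Q(x))\ge qb^{s_j}\quad(1\le j\le r).$$

(ii) *For every positive zero $s$ of $Q$ there is an $x$ with $\lambda(x)=s_1$ and $\widetilde f_Q(x)<0$.*

**Proof.** (i) We must have $x\ne0$ and $t\ne0$. Since $M^2\widetilde S\ge0$, we also have $M\ne0$ and $0\le\widetilde S<1$. Thus $|t|<d$ and $S<1$, and Lemma 3.4(i) provides $s$ and $q$. From $|d^2m_0|<1$ we get $q\le2$. From $|xm_1|>1$ and $p_1=1$ we get $\lambda(x)\le qb^{s_1}$. Finally, $\lambda(M)\ge-(r+1)\lambda(t)/3$, so
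$$\lambda(\widetilde f_Q(x))\ge2A\lambda(t)+2\lambda(M)\ge\lambda(t)\ge-3\lambda(m_j)\ge qb^{s_j}.$$

(ii) Take $t_\nu$ from Lemma 3.3. By Lemma 2.2 there are $y_\nu\to1$ with $\sigma y_\nu=y_\nu^b(1+t_\nu)$. The point $x_\nu=d^{s_1}y_\nu$ satisfies $\sigma x_\nu/x_\nu^b-1=t_\nu$. Along this sequence, $\widetilde S-S$ tends to the infinitely small number $d^2+d^{2(b^{s_1}-s_1)}$. By Lemma 3.4(ii), for large $\nu$ we have $\widetilde S<1$ and $M\ne0$. Hence $\widetilde f_Q(x_\nu)<0$. □

**Theorem 4.6.** *For each $k\ge25$, the set of $P\in\mathbb Z[d][X_0,\dots,X_k]$ such that $0$ is a local minimizer of $f_P$ is $\Sigma^0_2$-complete.*

**Proof.** By Lemma 4.5, the point $0$ is a local minimizer of $\widetilde f_Q$ exactly when the first coordinates of the positive zeros of $Q$ form a finite set.

The map $(a,y)\mapsto(a+y)^2+y$ is injective on pairs of positive integers, and the set
$$E=\{(a+y)^2+y:a\ge1,\ y\in W_a\}$$
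is recursively enumerable. Put
$$Q_a(Y_1,\dots,Y_{10})=U_E\big((a+Y_1)^2+Y_1,\,Y_2,\dots,Y_{10}\big).$$
The first coordinates of the positive zeros of $Q_a$ form the set $W_a$. Hence $0$ is a local minimizer of $\widetilde f_{Q_a}$ exactly when $W_a$ is finite. Here $2r+5=25$, and Corollary 4.2 gives the upper bound. □

By an *effective list of conditions* we mean a sequence of properties of $P$ that is decidable uniformly in $P$ and in the index. The conditions may use the whole formula for $f_P$, and not only its derivatives.

**Corollary 4.7.** (i) *For integer coefficients and order at most 22, no effective list of sufficient conditions for local minimality at $0$ covers all strict local minimizers.*

(ii) *For coefficients in $\mathbb Z[d]$ and order at most 25, no effective list of necessary conditions for local minimality at $0$ is jointly sufficient.*

**Proof.** A list as in (i) would make the complement of the set $E$ in the proof of Theorem 4.3 recursively enumerable. A list as in (ii) would make the set in Theorem 4.6 a $\Pi^0_1$ set. □

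A real analytic function $f$ has a local minimum at $0$ as soon as $f(x)+x^{2K}$ has one for every $K\ge1$. The following explicit example shows that this fails for $\sigma$-polynomials.

**Example 4.8.** Let $r=2$, $Q=Y_2-2Y_1-1$ and $f=\widetilde f_Q$. Then $f$ has order at most $9$ and $f(0)=0$. By Lemma 4.5(ii), it takes negative values arbitrarily close to $0$. On the other hand, if $x$ is infinitely small and $f(x)<0$, then Lemma 4.5(i) and $q\le2\le b$ give
$$\lambda(f(x))\ge qb^{2s_1+1}\ge(qb^{s_1})^2\ge\lambda(x)^2.$$
Therefore $0$ is a strict local minimizer of $f(x)+c|x|^K$ for every $c>0$ in $\mathcal N$ and every integer $K\ge1$, although it is not a local minimizer of $f$.

## 5. GROWTH AT STRICT LOCAL MINIMIZERS

In this section we show that the flatness seen in Example 4.8 has no counterpart at strict local minimizers. The tool is an approximation theorem for equations involving $\sigma$. It is modelled on Greenberg's theorem [7], and its proof follows the ultraproduct method of [1]. A theorem of this type for the Frobenius of Witt vectors is proved in [2].

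We first record the form of Hensel's lemma that we need. Here $X$ and $Y$ are $n$-tuples of variables.

**Lemma 5.1.** *Let $F\in\mathcal O[X,Y]^c$, let $\Delta$ be a $c\times c$ minor of $\partial F/\partial X$, and let $\zeta,\eta\in\mathcal O^n$. Put $\delta=\lambda(\Delta(\zeta,\eta))$, and suppose that $\lambda(F(\zeta,\eta))\ge\rho>2\delta$ for a real number $\rho$. Then there is a map $\psi$ on the ball $\lambda(y-\eta)\ge\rho$ with*
$$F(\psi(y),y)=0,\qquad\lambda(\psi(y)-\zeta)\ge\rho-\delta,$$
$$\lambda(\psi(y)-\psi(y'))\ge\lambda(y-y')-\delta.$$

**Proof.** Let $J$ be the submatrix defining $\Delta$, evaluated at $(\zeta,\eta)$. The entries of $J^{-1}$ have valuation at least $-\delta$. Let $h$ range over vectors supported on the columns of $J$, with $\lambda(h)\ge\rho-\delta$.

By Taylor expansion, the map $h\mapsto h-J^{-1}F(\zeta+h,y)$ preserves this ball and raises the valuation of differences by at least $\rho-2\delta$. Let $\psi(y)-\zeta$ be its fixed point. Replacing $y$ by $y'$ changes the map by terms of valuation at least $\lambda(y-y')-\delta$, and the same bound follows for the fixed points. For $c=0$, take $\Delta=1$ and $\psi(y)=\zeta$. □

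**Theorem 5.2.** *Let $\mathcal F\subset\mathcal N[X,Y]$, let $z_j\in\mathcal O^n$, and let $\nu_j\ge1$ be real numbers. Suppose that $\lambda(F(z_j,\sigma z_j))/\nu_j\to\infty$ for every $F\in\mathcal F$. Then for infinitely many $j$ there is a $z\in\mathcal O^n$ with $\lambda(z-z_j)>\nu_j$ and $F(z,\sigma z)=0$ for all $F\in\mathcal F$.*

**Proof.** Fix a nonprincipal ultrafilter on the indices; "almost all" refers to it. Let $\mathfrak p$ consist of the $F\in\mathcal N[X,Y]$ such that, for every real $C$, we have $\lambda(F(z_j,\sigma z_j))>C\nu_j$ for almost all $j$.

The values of any fixed polynomial on $\mathcal O^{2n}$ have valuations bounded below, so $\mathfrak p$ is a proper ideal. It contains $\mathcal F$. If $F\notin\mathfrak p$, then $\lambda(F(z_j,\sigma z_j))\le C\nu_j$ for some $C$ and almost all $j$. Hence $\mathfrak p$ is prime. Put $\mathfrak q=\mathfrak p\cap\mathcal N[X]$ and $\mathfrak r=\mathfrak p\cap\mathcal N[Y]$.

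*Step 1: if $z$ is a zero of $\mathfrak q$, then $\sigma z$ is a zero of $\mathfrak r$.* Let $G\in\mathfrak r$. Over the Laurent series field, write $G=\sum_{i=0}^{b-1}d^iG_i^\sigma$, where the superscript means that $\sigma$ is applied to the coefficients. Over the Levi-Civita field, $\sigma$ is onto and we use only the term $i=0$. In both cases, for every $z$,
$$G(\sigma z)=\sum_id^i\sigma(G_i(z)),\qquad\lambda(G(\sigma z))=\min_i\big(i+b\lambda(G_i(z))\big).$$
The second identity holds because distinct nonzero summands have distinct valuations. It shows that each $G_i(X)$ lies in $\mathfrak q$. The first identity then proves the claim.

*Step 2: local equations.* Let $\mathcal K$ be the fraction field of $\mathcal N[Y]/\mathfrak r$. The ideal $\mathfrak p$ induces a prime ideal of $\mathcal K[X]$, of height $c$, say. By the Jacobian criterion in characteristic zero, there are $F_1,\dots,F_c\in\mathfrak p$ that generate the maximal ideal of its local ring, and some $c\times c$ minor $\Delta$ of $\partial F/\partial X$ is not in $\mathfrak p$. Since $\mathfrak p$ is finitely generated, there is a $\Theta\notin\mathfrak p$ with
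$$\Theta\mathfrak p\subset(F_1,\dots,F_c)+\mathfrak r\,\mathcal N[X,Y]. \tag{5.1}$$
We scale the $F_i$ and $\Theta$ to have coefficients in $\mathcal O$. Choose $C\ge1$ so that $\Delta$ and $\Theta$ have valuation at most $C\nu_j$ at $(z_j,\sigma z_j)$ for almost all $j$.

*Step 3: a starting point.* Apply the construction of Step 2 to $\mathfrak q\subset\mathcal N[X]$, with no variables $Y$. This gives polynomials $F'$, $\Delta'$, $\Theta'$ and a constant $C'\ge1$. For almost all $j$, Lemma 5.1 applies with $\rho=3(C+C')\nu_j$. It gives a zero $z^0$ of $F'$ with
$$\lambda(z^0-z_j)\ge(3C+2C')\nu_j.$$
This bound exceeds $\lambda(\Theta'(z_j))$, so $\Theta'(z^0)\ne0$. Hence $z^0$ is a zero of $\mathfrak q$.

*Step 4: iteration.* For almost all $j$, Lemma 5.1 applies to $F=(F_1,\dots,F_c)$ with $\zeta=z_j$, $\eta=\sigma z_j$ and $\rho=3C\nu_j$. Fix such a $j$ for which the conclusions of Steps 2 and 3 also hold. Let $\mathcal B$ be the ball $\lambda(z-z_j)\ge\rho-\delta$, which contains $z^0$.

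For $z\in\mathcal B$ we have $\lambda(\sigma z-\eta)\ge2(\rho-\delta)\ge\rho$. So $T(z)=\psi(\sigma z)$ maps $\mathcal B$ into itself. It is a contraction, because
$$\lambda(T(z)-T(z'))\ge2\lambda(z-z')-\delta\ge\lambda(z-z')+\rho-2\delta.$$
Also $\Theta(T(z),\sigma z)\ne0$ on $\mathcal B$, since $\rho-\delta>C\nu_j$.

Suppose that $z\in\mathcal B$ is a zero of $\mathfrak q$. By Step 1 and (5.1), the point $(T(z),\sigma z)$ is a zero of $\mathfrak p$. In particular, $T(z)$ is again a zero of $\mathfrak q$. The iterates of $z^0$ therefore converge to a point $z\in\mathcal B$ for which $(z,\sigma z)$ is a zero of $\mathfrak p$. Finally, $\lambda(z-z_j)\ge2C\nu_j>\nu_j$. □

The resulting characterization requires no regularity of the constraints.

**Theorem 5.3.** *Let the data of (1.1) be $\sigma$-polynomials on $\mathcal N^n$, and let $x_0$ be feasible. Then $x_0$ is a strict local minimizer if and only if there is an integer $K\ge1$ such that*
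$$\max_{i,j}\big\{f(x)-f(x_0),\ |h_i(x)|,\ g_j(x)\big\}\ge\|x-x_0\|^K \tag{5.2}$$
*for all $x$ near $x_0$.*

**Proof.** At a feasible point $x\ne x_0$, only the first entry of the maximum can be positive. So (5.2) implies strict local minimality.

For the converse, translate so that $x_0=0$. This preserves the class of $\sigma$-polynomials. Let $\varphi_1,\dots,\varphi_L$ be the functions $f-f(0)$, $\pm h_i$ and $g_j$, multiplied by one constant $c>0$ so that their coefficients lie in $\mathcal O$. Write $\varphi_l=f_{P_l}$, with order at most $k$.

If (5.2) fails for every $K$, there are points $x_j\ne0$ with
$$\nu_j:=\lambda(x_j)\ge j,\qquad \varphi_l(x_j)<c\|x_j\|^j\quad(1\le l\le L).$$
Every nonnegative element of $\mathcal O$ has the form $\alpha^2+d\beta^2$ with $\alpha,\beta\in\mathcal O$, because a positive element with valuation in $2H$ is a square. Consider the system
$$x^{(i+1)}=\sigma x^{(i)}\quad(0\le i<k),$$
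$$P_l(x^{(0)},\dots,x^{(k)})+\alpha_l^2+d\beta_l^2=0\quad(1\le l\le L).$$
Take $x^{(i)}=\sigma^ix_j$, and choose $\alpha_l,\beta_l\in\mathcal O$ with $\alpha_l^2+d\beta_l^2=\max\{-\varphi_l(x_j),0\}$. Every equation then holds up to an error of valuation at least $\lambda(c)+j\nu_j$.

By Theorem 5.2, for infinitely many $j$ there is an exact solution whose component $x=x^{(0)}$ satisfies $\lambda(x-x_j)>\nu_j$. Then $\lambda(x)=\nu_j$, so these points are nonzero and tend to $0$. They satisfy $\varphi_l(x)\le0$ for all $l$. Hence they are feasible and $f(x)\le f(0)$, so $0$ is not a strict local minimizer. □

**Remark 5.4.** For $\sigma$-polynomial data, growth of finite order is thus an exact criterion for strict local minimality. By Theorem 4.3, no algorithm can verify it in all cases where it holds. We do not claim that the orders 22, 25 and 9 are the least possible. The proofs cover the two fields named in the introduction. In particular, the sums $L_j$ in Lemma 3.2 need not be finite in a general Hahn field.
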